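# A threshold in the Lipschitz constant for the last-iterate rate of the self-adaptive Ishikawa algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Gogoasa and Yin use an Ishikawa step with backtracking, so that the Lipschitz constant $L$ of a pseudocontractive operator need not be known. We study the residual $\|x_n-\varphi(x_n)\|$ when this step is iterated, under their parameter restrictions, for one operator with a fixed point in a Hilbert space. Let $\sigma$ be the tolerance of the search, $\eta$ the first trial step, and $\rho_*$ the largest trial step below $\sigma$. For every $L>1/\rho_*$ we construct an $L$-Lipschitz pseudocontractive operator on $\ell^2$ whose residual exceeds $n^{-1/2+\gamma}$ infinitely often, for some $\gamma>0$. For $1\le L\le 1/\rho_*-3/2$ the residual is always $o(n^{-1/2})$. A polynomial rate holds for every $L$, and the worst-case exponent is $1/2-\Theta(\sigma^2)$ when $2/L\le\eta\le\sigma/2$. For the unconstrained extragradient method with the usual backtracking, the rate $O(n^{-1/2})$ holds for all $L$-Lipschitz monotone operators with a zero if and only if $\eta L\le1$.

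2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 65K15.

*Keywords.* pseudocontractive operator, Ishikawa iteration, line search, last iterate, lower bound.

## 1. Introduction

This paper concerns the problem of finding $x^*\in C$ with
$$\varphi(x^*)=x^*, \tag{1}$$
where $C$ is a nonempty closed convex subset of a real Hilbert space $H$ and $\varphi\colon C\to C$ is pseudocontractive and $L$-Lipschitz. We measure the quality of a point $x$ by its residual $\|x-\varphi(x)\|$.

Problem (1) is one component of the split problem
$$q\in \mathrm{Ep}(C,\phi_1)\cap\mathrm{Fix}(\varphi),\qquad Aq\in\mathrm{Ep}(Q,\phi_2)\cap\mathrm{Fix}(\psi), \tag{2}$$
studied in [13, 16]. Here $A$ is a bounded linear operator, $\psi$ is a second pseudocontractive operator, and $\mathrm{Ep}$ denotes the solution set of an equilibrium problem. The usual tool for the fixed point components is the two-level iteration of Ishikawa [5]. Its inner weight $\rho$ is commonly restricted by
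$$\rho<\frac1{1+\sqrt{1+L^2}},\qquad\text{that is,}\qquad \rho^2L^2+2\rho<1; \tag{3}$$
see, e.g., [14]. Zheng, Gogoasa and Yin [16] dispense with (3). They try the weights $\eta,\eta\beta,\eta\beta^2,\dots$ until a local test with tolerance $\sigma$ is passed, and they obtain weak convergence for every $L$. If $C=Q$, $A=\psi=I$ and $\phi_1=\phi_2=0$, their method is exactly Algorithm 3.1 below.

Rates have mostly been studied for the closely related extragradient method of Korpelevich [7]. Bounds of order $n^{-1/2}$ for the *best* of the first $n$ residuals are standard, and they allow line searches [8, 15]. For the *last* iterate and a constant step chosen from $L$, the rate $O(n^{-1/2})$ was proved by Golowich et al. [3] under an additional smoothness assumption, by Gorbunov, Loizou and Gidel [4] without it, and by Cai, Oikonomou and Zheng [1] with constraints. The proofs in [1, 4] show that the residual does not increase. It was observed in [4] that this fails when the outer step is half of the inner step, which is the ratio used in [16]. Recently, Shen and Kılınç-Karzan [11] obtained the last-iterate rate $o(n^{-1/2})$ for extragradient methods that do not know $L$. They work with a second local Lipschitz estimate, taken between the trial point and the next iterate. Neither the test of [16] nor the classical test of Khobotov [6] involves that estimate.

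We have two objectives. The first is to show that the convergence theorem of [16] cannot be strengthened to the rate $O(n^{-1/2})$, for any admissible parameters. The second is to find how large $L$ must be for this failure, and how much is lost. Let $\rho_*$ be the largest trial weight smaller than $\sigma$. For Algorithm 3.1 we prove the following.

- If $L>1/\rho_*$, the residual can exceed $n^{-1/2+\gamma}$ infinitely often in $\ell^2$, for some $\gamma>0$.
- If $L\ge1$ and $\rho_*$ satisfies (3), the residual is always $o(n^{-1/2})$.
- For every $L$, the residual decays polynomially, with an exponent independent of $L$.

Thus restriction (3), which the search makes unnecessary for convergence, is almost exactly the condition for the rate $n^{-1/2}$. The same construction gives an exact threshold for the unconstrained extragradient method with Khobotov's test. The example is an instance of (2), while the upper bounds are proved for (1) only.

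We borrow several ideas. Slow rotations are the hard instances in [3]. Extending finite operator data by Kirszbraun's theorem is familiar from performance estimation [9]. The passage from suffix averages to the last iterate follows Shamir and Zhang [10]. Lemma 2.3 is an elementary estimate of the type studied by Dorronsoro [2].

## 2. Preliminaries

An operator $\varphi\colon C\to C$ is pseudocontractive if and only if $F=I-\varphi$ is monotone, that is,
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \forall x,y\in C.$$
Complex Hilbert spaces are regarded as real ones, with the real part of the inner product.

**Lemma 2.1** (Kirszbraun–Valentine [12]). *Every $\delta$-Lipschitz map from a subset of $H$ into $H$ has a $\delta$-Lipschitz extension to $H$.*

The next fact is standard.

**Lemma 2.2.** *Let $\varphi\colon C\to C$ be Lipschitz and pseudocontractive. For $z\in C$ and $\lambda>0$ there is $z^+\in C$ with $z^++\lambda F(z^+)=z$.*

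*Proof.* The operator $I+\lambda F$ is strongly monotone and Lipschitz. For small $\tau>0$, the map
$$u\mapsto u-\tau(u+\lambda F(u)-z)=(1-\tau-\tau\lambda)u+\tau\lambda\varphi(u)+\tau z$$
is therefore a strict contraction of $C$ into itself. Take its fixed point. □

For $f\in L^2(\mathbb R;H)$ and $T>0$, put
$$f_T^\pm(t)=\frac1T\int_T^{2T}f(t\pm r)\,dr,\qquad f_T=\frac{f_T^-+f_T^+}2,$$
$$\Delta_Tf(t)=\Big(\frac1{T^3}\int_{T\le|r|\le2T}\Big\|\int_t^{t+r}f-rf_T(t)\Big\|^2dr\Big)^{1/2}.$$

**Lemma 2.3.** *There is an absolute constant $K$ such that*
$$\int_0^\infty\!\!\int_{\mathbb R}(\Delta_Tf)^2\,dt\,\frac{dT}T\le K\int_{\mathbb R}\|f\|^2dt.$$

*Proof.* For $r=Tu$, the map $f\mapsto T^{-1}\big(\int_t^{t+r}f-rf_T(t)\big)$ is the Fourier multiplier $m_u(T\omega)$, where
$$m_u(\xi)=\frac{e^{iu\xi}-1}{i\xi}-u\,\frac{\sin2\xi-\sin\xi}{\xi}.$$
Uniformly in $1\le|u|\le2$, we have $m_u(\xi)=O(\min\{|\xi|,|\xi|^{-1}\})$. Since $\int_0^\infty\min\{\xi^2,\xi^{-2}\}\,d\xi/\xi=1$, Plancherel's theorem gives the claim. □

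## 3. Main results

We work under the following restrictions. The first is the one imposed in [16].

(r1): $\sigma,\beta\in(0,1)$ and $0<\eta<(1-\sigma^2)/2$.

(r2): $\varphi\colon C\to C$ is pseudocontractive and $L$-Lipschitz, $L\ge1$, and $\mathrm{Fix}(\varphi)\ne\emptyset$.

**Algorithm 3.1** ([16]). *Choose $x_0\in C$.*

*Step 1. Given $x_n$, let $\rho_n$ be the largest of $\eta,\eta\beta,\eta\beta^2,\dots$ for which $p_n=(1-\rho_n)x_n+\rho_n\varphi(x_n)$ satisfies*
$$\rho_n\|\varphi(p_n)-\varphi(x_n)\|\le\sigma\|p_n-x_n\|. \tag{4}$$

*Step 2. Put $x_{n+1}=(1-\frac{\rho_n}2)x_n+\frac{\rho_n}2\varphi(p_n)$ and repeat.*

We write
$$\rho_*=\max\{\eta\beta^j: j\ge0,\ \eta\beta^j<\sigma\},\qquad d=\frac{1-\sigma^2-2\eta}2,\qquad R=\operatorname{dist}(x_0,\mathrm{Fix}(\varphi)),$$
$$a_n=F(x_n),\qquad b_n=F(p_n),\qquad c_n=b_n+\rho_na_n,\qquad e_n=a_n-b_n.$$
Then $c_n=x_n-\varphi(p_n)$, and the algorithm gives
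$$p_n=x_n-\rho_na_n,\qquad x_{n+1}=x_n-\tfrac{\rho_n}2c_n,\qquad \|c_n-a_n\|\le\sigma\|a_n\|. \tag{5}$$
For $a,b\in H$ and $c=b+\rho a$, define
$$Q_\rho(a,b)=\tfrac14\|c\|^2-\langle a,b\rangle=\tfrac12\|c-a\|^2-\tfrac12(1-2\rho)\|a\|^2-\tfrac14\|c\|^2. \tag{6}$$
The letter $K$ denotes positive constants that depend only on $L,\sigma,\beta,\eta$ and may change from line to line.

**Proposition 3.2.** *The following statements hold.*

(p1): *$\min\{\eta,\beta\sigma/L\}\le\rho_n\le\eta$, $\ \|a_n\|/K\le\|b_n\|\le2\|a_n\|$, $\ \|a_{n+1}\|\le K\|a_n\|$, and $\langle a_n,e_n\rangle\ge0$.*

(p2): *Let $\lambda_k=\rho_k(1+\rho_k)/2$. Given $z_m\in C$, define $z_{k+1}=z_k-\lambda_kF(z_{k+1})$ by Lemma 2.2, and put $w_k=F(z_k)$. Then, for $k\ge m$,*
$$\|w_{k+1}\|^2+\|w_{k+1}-w_k\|^2\le\|w_k\|^2, \tag{7}$$
$$\|x_{k+1}-z_{k+1}\|^2\le\|x_k-z_k\|^2+\rho_k^2\Psi_k(w_{k+1}), \tag{8}$$
*where $\Psi_k(w)=Q_{\rho_k}(a_k,b_k)+\langle a_k,w\rangle-\frac14(1+\rho_k)^2\|w\|^2$.*

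(p3): *$\sum_{n\ge0}\|a_n\|^2\le KR^2$.*

*Proof.* (p1) Every weight at most $\sigma/L$ passes (4). The norm estimates follow from (5), the inequality $\sigma+\eta<1$, and the Lipschitz continuity of $F$. The last inequality is monotonicity between $x_n$ and $p_n$.

(p2) Monotonicity gives $\langle w_k-w_{k+1},w_{k+1}\rangle\ge0$, which is (7). Put $u=x_k-z_{k+1}$ and $w=w_{k+1}$, and drop the index $k$. From $\langle a-w,u\rangle\ge0$ and $\langle b-w,u-\rho a\rangle\ge0$ we get
$$\langle c,u\rangle\ge(1+\rho)\langle w,u\rangle+\rho\langle b-w,a\rangle.$$
Inserting this in $\|u-\frac\rho2c\|^2-\|u-\lambda w\|^2$ gives (8).

(p3) By (5) and (6), $Q_{\rho_k}(a_k,b_k)\le-d\|a_k\|^2$. Sum (8) with $z_k$ constantly equal to a fixed point. □

We first construct the example. To cover the extragradient method as well, consider the iteration
$$p_k=x_k-\Phi(x_k),\qquad x_{k+1}=x_k-\theta\big(\Phi(p_k)+\varrho\,\Phi(x_k)\big). \tag{9}$$
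In the next two lemmas, either $\theta=\frac12$ and $0<\varrho<\frac12$, or $\theta=1$ and $\varrho=0$. A step of Algorithm 3.1 with weight $\varrho$ is (9) with $\theta=\frac12$ and $\Phi=\varrho F$. For linear $\Phi$, (9) reads $x_{k+1}=\mu(\Phi)x_k$, where
$$\mu(z)=1-\theta z(1+\varrho-z).$$

The first lemma uses small forces to excite faster and faster rotations before the slower ones have decayed.

**Lemma 3.3.** *Let $\varepsilon\in(0,1]$ and let $T_0$ be a positive integer. There exist a separable Hilbert space $H_2$, a skew-adjoint operator $S$ with $\|S\|\le T_0^{-1/2}$, and sequences $y_k,\pi_k\in H_2$ with*
$$y_{k+1}=\mu(S)y_k-\theta\pi_k,$$
*such that $M_k:=\|Sy_k\|>0$ and, for all $k,l$,*

(a1): *$|M_{k+1}-M_k|\le M_k/T_0$ and $\|\pi_k\|\le T_0^{-1/2}M_k$;*

(a2): *$|\langle\pi_k,y_l\rangle|\le\varepsilon^2M_k^2$ and $|\langle\pi_k,(I-S)y_l\rangle|\le\varepsilon^2M_k^2$;*

(a3): *$\limsup_{n\to\infty}n^{1/2-\varepsilon^2/100}M_n=\infty$.*

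*Proof.* Put $T_j=2^jT_0$ and $\omega_j=1/(2\sqrt{T_j})$. Let $H_2$ be the complex $\ell^2$ space indexed by the pairs $(J,j)$ with $J\ge1$ and $0\le j\le J$. Let $S$ multiply coordinate $(J,j)$ by $i\omega_j$. For $0<\omega\le\frac12$,
$$|\mu(i\omega)|^2=1-\big(2\theta-\theta^2(1+\varrho)^2\big)\omega^2+\theta^2\omega^4\in[1-\omega^2,1].$$
Consequently,
$$\tfrac12\le|\mu(i\omega_j)|^{2n}\le1\qquad(0\le n\le2T_j). \tag{10}$$

Let $y_0$ have coordinate $1/J$ at $(J,J)$, and zero elsewhere. For $0\le j<J$ put
$$m_{J,j}^2=\frac{(1+\varepsilon^2/32)^{J-1-j}}{8J^2T_J},\qquad \mathcal I_{J,j}=[\,2T_J-2T_j,\ 2T_J-T_j).$$
These intervals are pairwise disjoint. For $k\in\mathcal I_{J,j}$, let $-\theta\pi_k$ be supported at $(J,j)$, with modulus $\varepsilon m_{J,j}\omega_j$ and the same argument as that coordinate of $\mu(S)y_k$. If that coordinate is zero, choose any argument. For all other $k$, let $\pi_k=0$.

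For $j<J$, coordinate $(J,j)$ receives $T_j$ increments, all in phase. By (10), at every time $l$,
$$|y_l(J,j)|\le\varepsilon m_{J,j}\omega_jT_j=\frac{\varepsilon m_{J,j}}{4\omega_j}. \tag{11}$$
Also by (10), this coordinate contributes at least $\varepsilon^2m_{J,j}^2/32$ to $M_k^2$ for $2T_J-T_j\le k\le2T_J$. Coordinate $(J,J)$ contributes at least $\omega_J^2/(2J^2)=m_{J,J-1}^2$ for $k\le2T_J$. Adding the contributions of $(J,j+1),\dots,(J,J)$ gives
$$M_k\ge m_{J,j}\qquad(2T_J-2T_j\le k\le2T_J). \tag{12}$$

It follows that $\|\pi_k\|\le2\varepsilon\omega_0M_k$ and $(1-\omega_0^2)M_k\le M_{k+1}\le(1+\omega_0^2)M_k$. This proves (a1). Statement (a2) follows from (11), (12) and $|1-i\omega_j|\le2$.

Finally, for $n=2T_J=2^{J+1}T_0$, inequality (12) with $j=0$ gives
$$nM_n^2\ge\frac{(1+\varepsilon^2/32)^{J-1}}{4J^2}\ge\frac{2^{(J-1)\varepsilon^2/32}}{4J^2}.$$
Since $1/32>2/100$, this proves (a3). □

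The forces $\pi_k$ need not be compatible with monotonicity. We therefore add a component on which the operator is strongly monotone but the step (9) preserves the norm. Its surplus in the monotonicity inequality compensates for the forces. This component alone would fail the test (4), but we keep it small relative to the rotations.

**Lemma 3.4.** *Let $\varrho<\sigma<1$, $\nu=\sqrt{(\sigma^2-\varrho^2)/8}$ and $0<\delta\le1/100$. There exist an orthogonal projection $\Pi$ on $\ell^2$, a monotone operator $\Phi\colon\ell^2\to\ell^2$ with $\Phi(0)=0$, and an orbit of (9), such that*

(b1): *$\Phi-(1+\varrho)\Pi$ is $9\delta$-Lipschitz;*

(b2): *$\|\Phi(p_k)-(1-\varrho)\Phi(x_k)\|\le\sigma\|\Phi(x_k)\|$ and $\|\Pi\Phi(x_k)\|\ge\frac\nu2\|\Phi(x_k)\|>0$ for all $k$;*

(b3): *$\limsup_{n\to\infty} n^{1/2-\gamma}\|\Phi(x_n)\|=\infty$, where $\gamma=c(\delta)(\sigma^2-\varrho^2)$ and $c(\delta)>0$ depends only on $\delta$.*

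*Proof.* We use Lemma 3.3. The number $\varepsilon$ is specified in Step 3, and $T_0$ is sufficiently large in terms of $\delta,\sigma,\varrho$.

**Step 1. The orbit.** Let $H_1$ be the complex space $L^2([\delta,2\delta],d\vartheta/\delta)$. Using the principal square root, set
$$\zeta(\vartheta)=\frac{1+\varrho}2+\sqrt{\frac{(1+\varrho)^2}4+\frac{e^{i\vartheta}-1}\theta}.$$
Then $\operatorname{Re}\zeta\ge\frac12$ and $\zeta(\zeta-1-\varrho)=(e^{i\vartheta}-1)/\theta$. Thus $\mu(\zeta)=e^{i\vartheta}$. Taking moduli and imaginary parts in the quadratic equation gives
$$|\zeta-1-\varrho|\le8\delta,\qquad \operatorname{Im}\zeta=\frac{\sin\vartheta}{\theta(2\operatorname{Re}\zeta-1-\varrho)}\ge\frac\delta3. \tag{13}$$
We also write $\zeta$ for multiplication by this function.

Identify $H_1\oplus H_2$ with $\ell^2$, and let $\Pi$ be the projection onto $H_1$. Put
$$h_k=\nu M_k,\qquad u_k=h_ke^{ik\vartheta},\qquad f_k=(e^{i\vartheta}u_k-u_{k+1})/\theta,$$
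$$x_k=(u_k,y_k),\qquad p_k=\big((1-\zeta)u_k,(I-S)y_k\big).$$
By (a1), $\|f_k\|\le2h_k/T_0$.

Call $x_k$, $p_k$ and the origin *data points*. Give $x_k$ and $p_k$ the *size* $h_k$, and give the origin size zero.

**Step 2. Separation.** We claim that there is $s=s(\delta)\in(0,1]$ such that the $H_1$-components of any two differently labelled data points are at distance at least $s$ times the larger size.

For a nonzero integer $n$, the mean of $e^{in\vartheta}$ has modulus
$$\frac{|\sin(n\delta/2)|}{|n|\delta/2}\le\frac{\sin(\delta/2)}{\delta/2}<1.$$
This settles the pairs $x_k,x_l$. Since $|1-\zeta|\ge\delta/3$, the pairs $p_k,p_l$ and the pairs containing the origin follow as well.

Consider $x_k,p_l$. By (13), $|1-\zeta|\le0.58$. If $h_l\le\frac32h_k$, the distance is therefore at least $0.13h_k$. If $h_l>\frac32h_k$, then (a1) gives $|k-l|\ge2\pi/\delta$ for large $T_0$. Hence $\sin((k-l)\vartheta)\ge0$ on at least one third of $[\delta,2\delta]$. On that set,
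$$\operatorname{Im}\big(h_ke^{i(k-l)\vartheta}-(1-\zeta)h_l\big)\ge\delta h_l/3,$$
so the distance is at least $\delta h_l/6$. The claim follows.

**Step 3. The operator.** Take $\varepsilon=s\delta\nu$. Attach to $p_k$ the pair $(f,\pi)=(f_k,\pi_k)$, and to every other data point the pair $(0,0)$. At a data point $(u,y)$ define
$$G(u,y)=(f,\pi-\delta y).$$
Let $\Delta$ denote the difference between two data points, and let $h$ be the larger of their sizes. The inequality $\|\Delta G\|\le\delta\|\Delta(u,y)\|$ is equivalent to
$$\|\Delta f\|^2+\|\Delta\pi\|^2-2\delta\langle\Delta\pi,\Delta y\rangle\le\delta^2\|\Delta u\|^2.$$
By (a1) and (a2), the left side is at most
$$\Big(\frac{16}{T_0^2}+\frac4{\nu^2T_0}+8\delta^3s^2\Big)h^2.$$
By Step 2, the right side is at least $\delta^2s^2h^2$. So the inequality holds for large $T_0$.

Extend $G$ to the whole space by Lemma 2.1, and put
$$\Phi(u,y)=(\zeta u,\ Sy+\delta y)+G(u,y).$$
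The linear part is $\delta$-strongly monotone and $G$ is $\delta$-Lipschitz. Hence $\Phi$ is monotone, and $\Phi(0)=0$. Statement (b1) follows from (13) and $\|S\|\le\delta$.

**Step 4. Verification.** By construction,
$$\Phi(x_k)=(\zeta u_k,Sy_k),\qquad \Phi(p_k)=\big(\zeta(1-\zeta)u_k+f_k,\ S(I-S)y_k+\pi_k\big).$$
Thus (9) holds. Moreover,
$$\Phi(p_k)-(1-\varrho)\Phi(x_k)=\big(\zeta(\varrho-\zeta)u_k+f_k,\ (\varrho I-S)Sy_k+\pi_k\big).$$
For large $T_0$, the squared norm of this vector is at most
$$\big(4\nu^2+(\varrho+2T_0^{-1/2})^2\big)M_k^2\le\sigma^2M_k^2\le\sigma^2\|\Phi(x_k)\|^2.$$
The second part of (b2) follows from $0.9\nu M_k\le\|\zeta u_k\|\le1.6\nu M_k$ and $\nu^2\le1/8$. Finally, (a3) gives (b3) with $c(\delta)=s^2\delta^2/800$. □

We turn to upper bounds. Put
$$\kappa=\begin{cases}1-12(\sigma+\eta)^2,&\text{if }\sigma+\eta\le1/5,\\ d^2/4,&\text{otherwise.}\end{cases}$$

**Lemma 3.5.** *Under (r1) and (r2), for all $l\le n$,*
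$$\|a_n\|^2\le K(n-l+1)^{-\kappa}\sum_{k=l}^n\|a_k\|^2.$$

*Proof.* We first find weights $\alpha_k\in[1/K,K]$ such that
$$\rho_k^2\Psi_k(w)\le\alpha_k(\|w\|^2-\kappa\|b_k\|^2),\qquad\forall w\in H. \tag{14}$$
Drop the index $k$. For all admissible parameters,
$$\Psi(w)\le-d\|a\|^2+\langle a,w\rangle\le\frac1{2d}\Big(\|w\|^2-\frac{d^2}4\|b\|^2\Big).$$
This settles the case $\sigma+\eta>1/5$.

Suppose that $\tau:=\sigma+\eta\le1/5$, and put $\ell_\rho=(1-2\rho-\rho^2)/4$. Expanding $c=(1+\rho)b+\rho e$ gives
$$\Psi(w)=\ell_\rho(\|w\|^2-\|b\|^2)-\tfrac12\|a-w\|^2+\Big(\frac12+\frac{\rho^2}4\Big)\|e\|^2+\frac{\rho(1+\rho)}2\langle b,e\rangle.$$
By (5), $\|e\|\le\tau\|a\|$, and hence $\|e\|\le\frac54\tau\|b\|$. The last two terms sum to at most $1.6\tau^2\|b\|^2$. Since $\ell_\rho\ge0.14$, (14) follows.

For $l\le m\le n$, apply (p2) with $z_m=p_m$. Then $\|w_k\|\le\|b_m\|$ and $\|x_m-z_m\|^2\le K_0\|b_m\|^2$, for a fixed constant $K_0$ of type $K$. Put
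$$A_m=\sum_{k=m}^n\alpha_k\|b_k\|^2,\qquad W_m=K_0+\sum_{k=m}^n\alpha_k.$$
Summing (8) and using (14) yields $\kappa A_m\le W_m\|b_m\|^2$. Therefore, for $m<n$,
$$A_{m+1}=A_m-\alpha_m\|b_m\|^2\le A_m\exp(-\kappa\alpha_m/W_m).$$
Also,
$$\log\frac{W_m}{W_{m+1}}\le\frac{\alpha_m}{W_{m+1}}\le\frac{\alpha_m}{W_m}+K\Big(\frac1{W_{m+1}}-\frac1{W_m}\Big).$$
It follows that $A_n\le K(W_n/W_l)^\kappa A_l$. Together with (p1), this proves the lemma. □

The next lemma is the main step towards the exponent $1/2$. On a suitable time scale, the orbit is close to a straight line with velocity $v$. Monotonicity forces $F$ to be almost invariant under translation along that line. The Lipschitz inequality can then be used with $a_k-v$ in place of $a_k$, which excludes a component like the one in Lemma 3.4.

**Lemma 3.6.** *Assume (r1), (r2) and $\rho_*^2L^2+2\rho_*<1$. Let $m\le n$, and take the sequence in (p2) with $z_m=x_m$. Put*
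$$D_k=\|e_k\|^2+\langle a_k,e_k\rangle,\qquad M=\max_{m\le k\le n}\|a_k\|,$$
$$\mathcal S=\sum_{k=m}^n\big(\|a_k-w_{k+1}\|^2+\|b_k-w_{k+1}\|^2\big).$$
*Then, for every $\delta\in(0,1/10]$,*
$$\sum_{k=m}^nD_k\le K\sqrt\delta\,\mathcal S+K_\delta M^2,$$
*where $K$ is independent of $\delta$, and $K_\delta$ depends only on $\delta,L,\sigma,\beta,\eta$.*

*Proof.* In this proof, $O(x)$ denotes a vector of norm at most $Kx$.

**Step 1. Continuous time.** Put $t_m=0$, $t_{k+1}=t_k+\lambda_k$, $I_k=[t_k,t_{k+1})$ and $\mathcal I=[0,t_{n+1})$. Note that $1/K\le|I_k|\le3/8$. Let $\chi=0$ on the first $\rho_k^2/2$ time units of $I_k$, and $\chi=1$ on the remaining $\rho_k/2$. For $t\in I_k$, set
$$a(t)=a_k,\quad b(t)=b_k,\quad w(t)=w_{k+1},\quad P(t)=x_k-\chi(t)\rho_ka_k,\quad g(t)=F(P(t)).$$
Thus $P(t)\in\{x_k,p_k\}$. The curve $X(t)=x_m-\int_0^tg$ satisfies $X(t_k)=x_k$. Put $E=P-X$ on $\mathcal I$, and extend $a,b,w,g,E$ by zero outside $\mathcal I$. These five functions are bounded by $KM$.

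For $t\in I_k$ and any $u\in H$, we have $E(t)=\tau(t)u+\Xi(t,u)$, where
$$\tau(t)=t-t_k-\chi(t)\rho_k,\qquad \Xi(t,u)=\int_{t_k}^t(g-u)-\chi(t)\rho_k(a_k-u).$$
Here $|\tau|\le\frac12$ and $\|\Xi(t,u)\|\le\|a_k-u\|+\|b_k-u\|$. Direct integration gives
$$\int_{I_k}\langle g(t)-u,\Xi(t,u)\rangle\,dt=\frac{\rho_k^2}2\,Q_{\rho_k}(a_k-u,b_k-u). \tag{15}$$

**Step 2. Choice of a scale.** Since $\int\|g-w\|^2\le\mathcal S$, Lemma 2.3 provides $T\in[\delta^{-1},\delta^{-1}e^{1/\delta^2}]$ such that
$$\int\big(\Delta_T(g-w)\big)^2\le K\delta^2\mathcal S.$$
Put $v=g_T$, $v^\pm=g_T^\pm$, and
$$h(t,r)=\|a(t+r)-v(t)\|+\|b(t+r)-v(t)\|,$$
$$B(t)^2=h(t,0)^2+\frac1T\int_{-2T}^{2T}h(t,r)^2dr,\qquad Y=\Delta_Tg+\frac BT.$$
The Cauchy–Schwarz inequality gives $Y\le KB$.

The function $w$ has at most $KT$ jumps in any interval of length $4T$. By (7), the squared norms of all its jumps sum to at most $3M^2$. Hence
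$$\int\sup_{|r|\le2T}\|w(t+r)-w(t)\|^2dt\le KT^2M^2.$$
Write $a=(a-w)+w$, and decompose $b$ and $g$ in the same way. Using also
$$2Tv'(t)=g(t-T)-g(t-2T)+g(t+2T)-g(t+T),$$
we obtain
$$\int B^2\le K\mathcal S+K_\delta M^2,\qquad \int\big(Y^2+\|v'\|^2\big)\le K\delta^2\mathcal S+K_\delta M^2. \tag{16}$$
In particular, $\int BY\le K\delta\mathcal S+K_\delta M^2$.

Let $\mathcal I^\circ=\{t:[t-2T,t+2T]\subset\mathcal I\}$. At most $KT$ of the intervals $I_k$ are not contained in $\mathcal I^\circ$. In Steps 3 and 4 we fix $t\in I_k\cap\mathcal I^\circ$ and omit the argument $t$.

**Step 3. The component along $v$.** For $T\le|r|\le2T$, the decomposition in Step 1 gives
$$P(t+r)=x_k-r'v+\xi_r,\qquad |r'-r|\le1,$$
with
$$\|\xi_r\|\le\Big\|\int_t^{t+r}g-rv\Big\|+h(t,0)+h(t,r).$$
Therefore
$$\frac1T\int_{T\le|r|\le2T}\|\xi_r\|^2dr\le KT^2Y^2. \tag{17}$$

Call $u\in C$ *near* if $u=x_k-sv+O(B)$ for some $|s|\le2$. Near points have two properties.

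First, if $u$ is near and $|s'|\le1$, then
$$C\text{ contains a point of the form }u-s'v+O(Y). \tag{18}$$
Indeed, (17) allows us to choose $r$ with the sign of $s'$ and $\|\xi_r\|\le KTY$. Since $T\ge10$, the point $u+\frac{s'}{r'-s}(P(t+r)-u)$ is a convex combination of points of $C$, and it has the required form.

Second, let $u$ be near and suppose that $F(u)=v+O(B)$. Monotonicity between $u$ and $P(t+r)$ gives
$$\operatorname{sign}(r)\,\langle F(u)-g(t+r),v\rangle\ge-\frac KT\big(B+h(t,r)\big)\big(B+\|\xi_r\|\big).$$
Average separately over positive and negative $r$, and use (17). We get
$$\langle v^+,v\rangle-KBY\le\langle F(u),v\rangle\le\langle v^-,v\rangle+KBY.$$
Since $v=(v^-+v^+)/2$, this means
$$|\langle F(u)-v,v\rangle|\le\Lambda:=\tfrac14\big(\|v^-\|^2-\|v^+\|^2\big)+KBY. \tag{19}$$
We fix this $K$ large enough for the four points to which (19) is applied: $x_k$, $p_k$, and the points $u,u'$ of Step 4. In particular, $\Lambda\ge0$ on $\mathcal I^\circ$.

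The functions $v^-$ and $v^+$ are translates of each other. They are bounded by $KM$ and vanish outside the $2T$-neighbourhood of $\mathcal I$. Consequently,
$$\int_{\mathcal I^\circ}\Lambda\le K\delta\mathcal S+K_\delta M^2.$$
Put $\epsilon=\sqrt\delta$ and $N=\epsilon B^2+(\Lambda+BY)/\epsilon$. Then $\Lambda+Y^2\le KN$, and
$$\int_{\mathcal I^\circ}N\le K\sqrt\delta\,\mathcal S+K_\delta M^2. \tag{20}$$

**Step 4. Removing the velocity $v$.** Write $\rho=\rho_k$, $\tilde a=a_k-v$, $\tilde b=b_k-v$ and $\tilde c=\tilde b+\rho\tilde a$. We claim that
$$Q_\rho(\tilde a,\tilde b)\le-h(t,0)^2/K+KN. \tag{21}$$

*Case 1: $\rho\ge\sigma$.* The test in (5) reads $\|\tilde c-\tilde a+\rho v\|\le\sigma\|\tilde a+v\|$. Square it and apply (19) at $x_k$ and $p_k$. This gives
$$\|\tilde c-\tilde a\|^2\le\sigma^2\|\tilde a\|^2+K\Lambda.$$
Since $\sigma^2+2\eta<1$, (21) follows from (6).

*Case 2: $\rho<\sigma$.* Then $\rho\le\rho_*$. By (18), choose $x'=x_k-\rho v+O(Y)$ in $C$. We have $x'-p_k=\rho\tilde a+O(Y)$, so $a':=F(x')=v+O(B)$. Put $q=a_k-a'=O(B)$.

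The points $x_k-\epsilon a_k$ and $x'-\epsilon a'$ lie in $C$, because $\varphi(C)\subset C$, and they are near. By (18), $C$ contains points
$$u=x_k-\epsilon(a_k-v)+O(Y),\qquad u'=x'-\epsilon(a'-v)+O(Y).$$
Lipschitz continuity gives $F(u)=a_k+O(\epsilon B+Y)$ and $F(u')=a'+O(\epsilon B+Y)$. Thus (19) applies to both points. Since $u-u'=\rho v-\epsilon q+O(Y)$,
$$0\le\langle F(u)-F(u'),u-u'\rangle\le2\Lambda-\epsilon\|q\|^2+K\epsilon^2B^2+KBY.$$
Hence $\|q\|^2\le KN$. Finally,
$$\tilde c-\tilde a=\varphi(x_k)-\varphi(p_k)-\rho v=\varphi(x')-\varphi(p_k)-q+O(Y),$$
and so
$$\|\tilde c-\tilde a\|\le\rho L\|\tilde a\|+K\sqrt N.$$
Since $\rho_*^2L^2+2\rho_*<1$, (21) again follows from (6).

**Step 5. Averaged monotonicity.** For $r\in[T,2T]$, integrate
$$\langle g(t)-g(t+r),P(t)-P(t+r)\rangle\ge0$$
over those $t$ for which $t,t+r\in\mathcal I$, and substitute $P=X+E$. The integrand containing $X$ equals $-\frac12\frac d{dt}\|X(t)-X(t+r)\|^2$, so its integral is at most $KT^2M^2$. Extending the integral containing $E$ to $\mathbb R$ changes it by at most $KTM^2$. Therefore
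$$\int\langle2g(t)-g(t+r)-g(t-r),E(t)\rangle\,dt\ge-K_\delta M^2.$$
Averaging over $r$ gives
$$\int_{\mathcal I}\langle g-v,E\rangle\ge-K_\delta M^2. \tag{22}$$

Let $I_k\subset\mathcal I^\circ$ and $V_k=\int_{I_k}\|v'\|$. For $t,s\in I_k$, use $E(t)=\tau(t)v(t)+\Xi(t,v(t))$, inequality (19), and $\|v(t)-v(s)\|\le V_k$. They yield
$$\langle g(t)-v(t),E(t)\rangle\le\Lambda(t)+\langle g(t)-v(s),\Xi(t,v(s))\rangle+V_k\big(2h(s,0)+V_k\big).$$
Integrate in $t$ and apply (15) and (21). Absorb the term $V_kh(s,0)$ by Young's inequality, and average over $s\in I_k$. We obtain
$$\int_{I_k}\langle g-v,E\rangle\le-\frac1K\int_{I_k}h(s,0)^2ds+K\int_{I_k}\big(N+\|v'\|^2\big).$$
Sum over these $k$. The remaining intervals contribute at most $K_\delta M^2$. From (16), (20) and (22),
$$\int_{\mathcal I}h(s,0)^2ds\le K\sqrt\delta\,\mathcal S+K_\delta M^2.$$

For $s\in I_k\subset\mathcal I^\circ$, inequality (19) gives $D_k\le2h(s,0)^2+2\Lambda(s)$. For the other $k$, we have $D_k\le KM^2$. Integrating and summing proves the lemma. □

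**Lemma 3.7.** *Under the assumptions of Lemma 3.6, $\|a_n\|\le K\|a_l\|$ for all $l\le n$.*

*Proof.* Expanding $c=(1+\rho)a-e$ gives
$$\Psi(w)=\ell_\rho(\|w\|^2-\|a\|^2)-\tfrac12\|a-w\|^2+\tfrac{1-\rho}2\langle a,e\rangle+\tfrac14\|e\|^2.$$
If $\rho\le\sigma$, then $\ell_\rho\ge d/2$. If $\rho>\sigma$, then $\|e\|\ge(\rho-\sigma)\|a\|$ by (5). Only finitely many trial weights exceed $\sigma$, so in this case we can replace $\ell_\rho$ by $1$ at a cost of at most $K\|e\|^2$. Hence there are weights $\alpha_k\in[1/K,K]$ such that
$$\rho_k^2\Psi_k(w)\le\alpha_k(\|w\|^2-\|a_k\|^2)-\|a_k-w\|^2/K+KD_k.$$

Sum (8) with $z_m=x_m$, and use (7) and $\|b_k-w\|^2\le2\|a_k-w\|^2+2D_k$. We get
$$\sum_{k=m}^n\alpha_k(\|a_k\|^2-\|a_m\|^2)+\mathcal S/K\le K\sum_{k=m}^nD_k.$$
Lemma 3.6, with a sufficiently small fixed $\delta$, now gives a constant $K_1$ of type $K$ such that
$$\sum_{k=m}^n\alpha_k(\|a_k\|^2-\|a_m\|^2)\le K_1\max_{m\le k\le n}\|a_k\|^2\qquad(m\le n). \tag{23}$$

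It suffices to prove the lemma when $M:=\|a_n\|=\max_{l\le k\le n}\|a_k\|$. For $l\le m\le n$, put
$$W_m=\sum_{k=m}^n\alpha_k,\qquad U_m=\frac1{W_m}\Big(\sum_{k=m}^n\alpha_k\|a_k\|^2-K_1M^2\Big).$$
By (23), $U_m\le\|a_m\|^2$. Therefore
$$W_{m+1}(U_{m+1}-U_m)=\alpha_m(U_m-\|a_m\|^2)\le0,$$
and so $U_m\le\|a_l\|^2$ for all these $m$. With $j=n-m+1$, Lemma 3.5 gives
$$M^2\le Kj^{1-\kappa}\|a_l\|^2+Kj^{-\kappa}M^2.$$
Fix $j$ so large that the last coefficient is at most $1/2$. This proves the claim when $n-l+1\ge j$. For shorter intervals, it follows from (p1). □

**Theorem 3.8.** *Let the parameters of Algorithm 3.1 satisfy (r1).*

*(i) For every $L>1/\rho_*$, there exist $\gamma>0$, an $L$-Lipschitz pseudocontractive operator $\varphi\colon\ell^2\to\ell^2$ with $\varphi(0)=0$, and an initial point such that*
$$\limsup_{n\to\infty}n^{1/2-\gamma}\|x_n-\varphi(x_n)\|=\infty.$$

*(ii) If (r2) holds and $\rho_*^2L^2+2\rho_*<1$, then*
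$$\|x_n-\varphi(x_n)\|\le\frac{KR}{\sqrt{n+1}}\qquad\text{and}\qquad\|x_n-\varphi(x_n)\|=o(n^{-1/2}).$$
*The condition on $L$ holds whenever $1\le L\le1/\rho_*-3/2$.*

*(iii) If (r2) holds, then $\|x_n-\varphi(x_n)\|\le KR(n+1)^{-\kappa/2}$.*

*Proof.* (i) Apply Lemma 3.4 with $\theta=\frac12$ and $\varrho=\rho_*$, and put $\varphi=I-\Phi/\rho_*$. This operator is pseudocontractive. By (b1), it differs from
$$\varphi_0=-\rho_*^{-1}\Pi+(I-\Pi)$$
by a $(9\delta/\rho_*)$-Lipschitz map. Hence it is $L$-Lipschitz if $1+9\delta\le\rho_*L$. By (b2), the weight $\rho_*$ passes (4) at every $x_k$.

Any larger trial weight $\rho$ satisfies $\rho\ge\sigma$. Let $p$ be its trial point. The vector $p-x_k$ is a nonzero multiple of $\Phi(x_k)$. Since $\rho_*<\frac12$, (b2) gives
$$\|\varphi(p)-\varphi(x_k)\|\ge\Big(\sqrt{1+3\nu^2/4}-\frac{9\delta}{\rho_*}\Big)\|p-x_k\|>\|p-x_k\|$$
for small $\delta$, because $\nu$ does not depend on $\delta$. Thus $\rho$ is rejected. Algorithm 3.1 therefore generates the orbit of Lemma 3.4, and (b3) applies.

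(ii) By Lemma 3.7,
$$(n+1)\|a_n\|^2\le K\sum_{l\le n}\|a_l\|^2,\qquad n\|a_n\|^2\le K\sum_{l\ge n/2}\|a_l\|^2.$$
Now use (p3). The last assertion follows from $\sqrt{1+L^2}<L+\frac12$ for $L\ge1$.

(iii) Combine Lemma 3.5, for $l=0$, with (p3). □

For $L>1$, the exponent in (ii) cannot be increased. Take $\varphi=I-S/\rho_*$ and $x_0=y_0$, with $S,y_0$ from Lemma 3.3 and $T_0$ large. The accepted weight is always $\rho_*$. By (10), the residual at $n=2T_J$ is at least $1/(2\rho_*J\sqrt n)$.

Part (ii) also covers the Ishikawa iteration with constant inner weight $\rho$ and outer weight $\rho/2$, throughout the range (3). Indeed, no backtracking occurs if $\eta=\rho$ and $\rho L<\sigma<\sqrt{1-2\rho}$.

Let $\mathcal E(L)$ be the supremum of the numbers $\alpha$ such that the residual of Algorithm 3.1 is $O(n^{-\alpha})$ for every instance satisfying (r2).

**Corollary 3.9.** *There is an absolute constant $c>0$ such that, if (r1) holds and $2/L\le\eta\le\sigma/2$, then*
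$$\tfrac12-30\sigma^2\le\mathcal E(L)\le\tfrac12-c\sigma^2.$$

*Proof.* Here $\rho_*=\eta$, so no weight has to be rejected in the proof of Theorem 3.8(i). We may take $\delta=1/100$, and (b3) gives the upper bound. If $\sigma\le2/15$, then $\kappa\ge1-27\sigma^2$, and Theorem 3.8(iii) gives the lower bound. For larger $\sigma$, the stated lower bound is negative. □

For the extragradient method, the threshold can be located exactly.

**Algorithm 3.10** (cf. [6]). *Let $F\colon H\to H$, $\eta>0$, $\sigma,\beta\in(0,1)$ and $x_0\in H$.*

*Step 1. Let $\rho_n$ be the largest of $\eta,\eta\beta,\dots$ for which $p_n=x_n-\rho_nF(x_n)$ satisfies*
$$\rho_n\|F(p_n)-F(x_n)\|\le\sigma\|p_n-x_n\|.$$

*Step 2. Put $x_{n+1}=x_n-\rho_nF(p_n)$ and repeat.*

**Corollary 3.11.** *Algorithm 3.10 satisfies $\|F(x_n)\|=O(n^{-1/2})$ for every Hilbert space, every monotone $L$-Lipschitz operator with a zero, and every initial point, if and only if $\eta L\le1$. If $\eta L>1$, there are an instance in $\ell^2$ and $\gamma>0$ with $\limsup_n n^{1/2-\gamma}\|F(x_n)\|=\infty$.*

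*Proof.* Let $\eta L>1$. Apply Lemma 3.4 with $(\theta,\varrho)=(1,0)$ and $1+9\delta\le\eta L$, and take $F=\Phi/\eta$. By (b2), the first trial step is always accepted, and (b3) applies.

For $\eta L\le1$, the argument is the known one [1, 4]. Put $a_n=F(x_n)$ and $b_n=F(p_n)$. Monotonicity gives $\langle a_n-a_{n+1},b_n\rangle\ge0$, and hence
$$\|a_{n+1}\|^2-\|a_n\|^2\le\|a_{n+1}-b_n\|^2-\|a_n-b_n\|^2\le(\rho_n^2L^2-1)\|a_n-b_n\|^2\le0.$$
For a zero $x^*$, monotonicity and the test give
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-\sigma^2)\rho_n^2\|a_n\|^2.$$
Since $\rho_n\ge\min\{\eta,\beta\sigma/L\}$, the rate follows. □

## 4. Conclusions

For one pseudocontractive operator, the self-adaptive Ishikawa algorithm has a polynomial last-iterate rate for every Lipschitz constant. The rate is $o(n^{-1/2})$ when $\rho_*$ satisfies the classical restriction (3), and it can be polynomially worse once $\rho_*L>1$. In particular, the convergence theorem of [16] admits no general $O(n^{-1/2})$ residual estimate.

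We have not settled the values of $L$ between these two ranges, which form an interval of length less than $3/2$. The exact exponent above the threshold, the behaviour in a fixed finite dimension, and upper bounds for the full split problem (2) are also not determined here.

## References

[1] Y. Cai, A. Oikonomou and W. Zheng, *Finite-time last-iterate convergence for learning in multi-player games*, Adv. Neural Inf. Process. Syst., **35**(2022).

[2] J. R. Dorronsoro, *A characterization of potential spaces*, Proc. Amer. Math. Soc., **95**(1985), 21–31.

[3] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, *Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems*, Proc. COLT, PMLR **125**(2020).

[4] E. Gorbunov, N. Loizou and G. Gidel, *Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, Proc. AISTATS, PMLR **151**(2022), arXiv:2110.04261.

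[5] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc., **44**(1974), 147–150.

[6] E. N. Khobotov, *Modification of the extra-gradient method for solving variational inequalities and certain optimization problems*, USSR Comput. Math. Math. Phys., **27**(1987), 120–127.

[7] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekon. Mat. Metody, **12**(1976), 747–756.

[8] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim., **20**(2010), 2755–2787.

[9] E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim., **30**(2020), 2251–2271.

[10] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, Proc. ICML, PMLR **28**(2013), 71–79.

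[11] L. Shen and F. Kılınç-Karzan, *Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities*, arXiv:2604.07662 (2026).

[12] F. A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., **67**(1945), 83–93.

[13] Y. Yao, H. Li and M. Postolache, *Iterative algorithms for split equilibrium problems of monotone operators and fixed point problems of pseudo-contractions*, Optimization, **71**(2022), 2451–2469.

[14] Y. Yao, Y. C. Liou and J. C. Yao, *Split common fixed point problem for two quasi-pseudo-contractive operators and its algorithm construction*, Fixed Point Theory Appl., (2015), DOI:10.1186/s13663-015-0376-4.

[15] T. Yoon, S. Choudhury, E. Greenberg and N. Loizou, *Polyak-type extragradient methods for monotone root-finding problems*, arXiv:2609.26581 (2026).

[16] L. Zheng, A. Gogoasa and T. C. Yin, *Self-adaptive algorithms for solving split pseudomonotone equilibrium problems and pseudocontractive operators*, Filomat, **39**(2025), 2061–2076.
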